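# Sharp Separation Conditions for Weighted Mean Shift

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mean shift can be run by divide and conquer whenever the data split into communities that never influence one another. For their pattern miner SPLITTER, Zhang, Han, Shou, Lu and La Porta proved that, with the Epanechnikov kernel and bandwidth $h$, a gap larger than $\sqrt2h$ guarantees such independence. We replace this gap by a weaker condition. A gap larger than $h$ suffices for the path from a data point $x$, provided that the kernel sum of its community at each outside data point, taken with bandwidth $\sqrt2h$ and doubled, is at most the kernel sum at $x$. It follows that $\sqrt2$ improves to $\sqrt{2-\mu}$ when the kernel sum at $x$ is at least a $\mu$-fraction of the community's weight. This constant is optimal for every $0<\mu<1$ in dimension at least two. For large samples from densities that vary by at most a factor of two on smooth compact domains, and for small $h$, the constant becomes $1$. We also go beyond the Epanechnikov kernel. In dimension at least two, for all compactly supported convex profiles and a class of light-tailed ones, the worst-case gap is asymptotically $\sqrt2$ times an effective kernel radius. For the Gaussian kernel it is $(2+o(1))h\sqrt{\ln N}$, where $N\to\infty$ is the ratio of the total weight to the smallest weight.

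## 1. INTRODUCTION

Mean shift [4, 5, 7] moves a window to the mean of the points inside it until the window comes to rest. Points whose windows reach the same mode form a cluster. SPLITTER [11] applies a weighted version to trajectory snippets, repeatedly and with shrinking bandwidth. Its speedup rests on a separation theorem [11, Theorem 2]: if the snippets fall into communities more than $\lambda$ apart and $h\le\lambda/\sqrt2$, then snippets from different communities reach different modes. Each community can then be processed alone, and those with little support can be discarded.

Points within distance $h$ of each other interact in the very first step, so the open range of gaps lies between $h$ and $\sqrt2h$. In this range the gap alone does not determine the outcome. Let $h=1$, and place a snippet $z$ of weight $100$ at the origin. Let $C$ consist of the unit-weight snippets $x=(1.2,0)$ and $(0.8,\pm0.9)$. The window started at $x$ moves to $(14/15,0)$, meets $z$, and ends at $z$. Now move the last two snippets to $(1.2,\pm0.3)$. The gap is still $1.2$, but $C$ and $z$ no longer interact. The theorem of [11] cannot distinguish these inputs.

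The example raises three questions. (1) What property of the data guarantees independence below $\sqrt2h$? (2) How far can such a guarantee be pushed? (3) What remains true for kernels such as the Gaussian, under which every point attracts every window?

**Contributions.** Our answers come from one inequality, which links the density along a path to its distance from a fixed point.

(1) We prove the conclusion of [11, Theorem 2] under a strictly weaker hypothesis, for every compactly supported convex profile (Theorem 1). For the Epanechnikov kernel, this replaces $\lambda/\sqrt2$ by $\lambda/\sqrt{2-\mu}$, where $\mu$ is a lower bound on the starting density divided by the community weight (Corollary 1). It replaces $\lambda/\sqrt2$ by $\lambda$ for large, nearly uniform samples from smooth compact domains at small bandwidth (Theorem 3).

(2) We show that there is a unique finest partition satisfying the new hypothesis. Given the pairs within distance $\sqrt2h$, it can be computed in near-linear time (Theorem 2).

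(3) We prove a converse for the Epanechnikov kernel. Take any list of weights and distances in $(h,\sqrt2h]$ that violates our condition, with the starting density equal to the starting weight. After subdividing weights, it is realized by a planar input on which independence fails (Theorem 4). Hence $\sqrt{2-\mu}$ is optimal.

(4) We give a separation theorem for convex profiles of unbounded support (Theorem 5). In dimension at least two, we determine the worst-case gap asymptotically for compactly supported and light-tailed profiles, including the Gaussian (Theorem 6).

## 2. PRELIMINARIES

### 2.1 Problem Description

Let $S\subset\mathbb R^d$ be a finite set of snippets with weights $w_p>0$, and write $w(C)=\sum_{p\in C}w_p$. Unless $h$ is shown, we rescale so that $h=1$.

**DEFINITION 1 (PROFILE).** A profile is a convex nonincreasing function $k:[0,\infty)\to[0,\infty)$ with $k(0)>0$, finite slope at $0$, and $k(u)\to0$ as $u\to\infty$. It comes with a function $g$ such that $-g$ is a subgradient:
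$$k(v)\ge k(u)+g(u)(u-v)\qquad(u,v\ge0).\tag{1}$$
The profile is *truncated* if $k(u)>0$ exactly when $u<1$.

The function $g$ is nonnegative, nonincreasing, and positive wherever $k$ is. For a truncated profile it vanishes on $(1,\infty)$. The Epanechnikov profile is $k(u)=(1-u)_+$, with $g$ the indicator of $[0,1]$. The Gaussian profile is $k(u)=e^{-u/2}$, with $g=k/2$.

**DEFINITION 2 (DENSITY AND PATH).** Put
$$F(y)=\sum_{p\in S}w_pk(\|p-y\|^2),\qquad G(y)=\sum_{p\in S}w_pg(\|p-y\|^2).$$
We call $F$ the density, and write $F_C$ for the same sum over $C\subseteq S$. If $F(y)>0$, the shift of $y$ is
$$y^+=\frac1{G(y)}\sum_{p\in S}w_pg(\|p-y\|^2)\,p.$$
The path from $x\in S$ is the sequence $y_0=x$, $y_{t+1}=y_t^+$.

With the Epanechnikov profile, this is the weighted snippet shift of [11], run with zero stopping tolerance.

**DEFINITION 3 (GAP AND SEPARATION).** The gap of a partition of $S$ is the least distance between snippets in different blocks. Two snippets are *separated* if their paths have no common accumulation point. A partition is *separating* if any two snippets in different blocks are separated.

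For convergent paths, being separated means reaching different modes. The $\lambda$-communities of [11] arise from a family of clusters by repeatedly joining clusters that come within distance $\lambda$. Our guarantees use only the fact that their gap exceeds $\lambda$. The communities in Corollary 2 are $\lambda$-communities even when every snippet starts as its own cluster.

### 2.2 Overview of the Analysis

A weighted mean can lie much closer to $z$ than the points being averaged only if those points are widely spread. Widely spread points give little density per unit of weight. Since the density never decreases along a path, approaching $z$ requires a definite amount of weight near $z$. The following lemma makes this quantitative. Let
$$T(b)=k(b)+2b\,g(b).$$

**LEMMA 1.** *Let $C\subseteq S$, $b\ge0$, and $y,z\in\mathbb R^d$ with $F(y)>0$. Suppose that $\|p-z\|^2\ge b$ for all $p\in C$, and $\|p-y\|^2\ge b$ for all $p\in S\setminus C$. Then*
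$$G(y)\big(\|y^+-z\|^2-\|y^+-y\|^2-b\big)\ \ge\ F(y)-\sum_{p\in C}w_pk(\|p-z\|^2-b)-w(S\setminus C)\,T(b).$$

PROOF. Put $u_p=\|p-y\|^2$ and $v_p=\|p-z\|^2-b$. The difference $v_p-u_p$ is an affine function of $p$. Therefore the left side equals $\sum_{p\in S}w_pg(u_p)(v_p-u_p)$.

For $p\in C$, Equation 1 gives $g(u_p)(v_p-u_p)\ge k(u_p)-k(v_p)$.

For $p\notin C$, Equation 1 and $g(b)\ge g(u_p)$ give
$$T(b)\ge k(u_p)+g(u_p)(u_p-b)+2b\,g(u_p)=k(u_p)+g(u_p)(u_p+b).$$
As $v_p\ge-b$, we get $g(u_p)(v_p-u_p)\ge k(u_p)-T(b)$. Summing with weights $w_p$ proves the lemma. ∎

The case $C=S$, $b=0$, $z=y^+$ is the classical ascent inequality [5, 6]:
$$F(y^+)\ge F(y)+G(y)\|y^+-y\|^2.\tag{2}$$
Thus every path is well defined. Epanechnikov paths are eventually constant, since each move raises $F$ and there are finitely many possible means. Our guarantees come from taking $z$ to be a snippet of another community.

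## 3. CERTIFYING INDEPENDENT COMMUNITIES

Throughout this section the profile is truncated.

### 3.1 The Exposure Condition

**DEFINITION 4 (EXPOSURE).** If $\operatorname{dist}(z,C)>1$, the exposure of $z$ to $C$ is
$$E_C(z)=\sum_{p\in C}w_pk(\|p-z\|^2-1).$$

For the Epanechnikov profile with bandwidth $h$, the exposure is $\sum_{p\in C}w_p(2-\|p-z\|^2/h^2)_+$. This is twice the density of $C$ at bandwidth $\sqrt2h$. The hypothesis of [11] forces all exposures between communities to vanish. We only need them not to exceed the starting density.

**THEOREM 1.** *Let $k$ be truncated and let $x\in C\subseteq S$. Suppose that every $z\in S\setminus C$ satisfies*
$$\operatorname{dist}(z,C)>1\quad\text{and}\quad E_C(z)\le F(x).\tag{3}$$
*Then the path from $x$ stays at distance more than $1$ from $S\setminus C$, and it equals the path computed from $C$ alone. If $C'\subseteq S$ is disjoint from $C$, and $x'\in C'$ satisfies the same hypothesis with $C'$, then $x$ and $x'$ are separated.*

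PROOF. Let $(y_t)$ be the path from $x$ computed from $C$ alone, and fix $z\in S\setminus C$. Equation 2 gives $F_C(y_t)\ge F_C(x)=F(x)\ge E_C(z)$. Applying Lemma 1 with $b=1$, and with $C$ as the whole data set, we obtain
$$\|y_{t+1}-z\|^2\ge1+\|y_{t+1}-y_t\|^2.$$
So either $y_{t+1}=y_t$ or $\|y_{t+1}-z\|>1$. By induction, $\|y_t-z\|>1$ for all $t$. Restoring the snippets of $S\setminus C$ therefore changes no step of the path.

A common accumulation point $y$ of the two paths would be at distance at least $1$ from both $S\setminus C$ and $S\setminus C'$. These sets cover $S$, so $F(y)=0$. But continuity and Equation 2 give $F(y)\ge F(x)>0$. ∎

**EXAMPLE 1.** In the first input of Section 1, $E_C(z)=1.66$ exceeds $F(x)=1.06$. In the second, $E_C(z)=1.5$, while $F\ge2.55$ on $C$. The exposures to $\{z\}$ are at most $56$, while $F(z)=100$. Theorem 1 thus certifies the second input.

**COROLLARY 1.** *Consider the Epanechnikov profile with bandwidth $h$. Let $x\in C$ and $x'\in C'$ lie in different $\lambda$-communities. Suppose that $F(x)\ge\mu w(C)$ and $F(x')\ge\mu w(C')$, where $0<\mu\le1$. If*
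$$h\le\frac{\lambda}{\sqrt{2-\mu}},$$
*then each path uses only its own community, and the two paths reach different modes.*

PROOF. Scale to $h=1$. Then $\lambda\ge1$, and $E_C(z)\le(2-\lambda^2)_+w(C)\le\mu w(C)$ for $z\in S\setminus C$. The same holds for $C'$. ∎

Some positive $\mu$ is always admissible, because $F(x)\ge w_x$. So the corollary strictly extends [11, Theorem 2].

### 3.2 The Finest Certified Partition

Call a partition *certified* if Equation 3 holds for every block $C$, every $x\in C$ and every $z\in S\setminus C$. By Theorem 1, its blocks can be clustered independently.

**Algorithm 1: Building the finest certified partition.**

1. Start with the connected components of the graph joining snippets at distance at most $1$.
2. While some block $C$ and snippet $z\notin C$ satisfy $E_C(z)>\min_{x\in C}F(x)$, merge $C$ with the block of $z$.

**THEOREM 2.** *For a truncated profile, Algorithm 1 returns a certified partition that refines every certified partition, and in particular the $\sqrt2$-communities. Let $n=|S|$. Given the $m$ pairs at distance at most $\sqrt2$ and their distances, the algorithm needs $O((n+m)\log^2n)$ operations, counting an evaluation of $k$ as one.*

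PROOF. Deferred to the Appendix.

For well-sampled, nearly uniform communities, the exposure condition holds automatically. Only the gap $h$ is then required.

**THEOREM 3.** *Consider the Epanechnikov profile. Let $D\subset\mathbb R^d$, $d\ge2$, be the closure of a bounded domain with $C^1$ boundary. Let $C_n$ consist of the first $n$ points, with unit weights, of an independent sequence drawn from a density on $D$ with values in $[\alpha,2\alpha]$. There is $h_0=h_0(D)>0$ such that, for each bandwidth $h\le h_0$, almost surely for all large $n$,*
$$E_{C_n}(z)\le\min_{x\in C_n}F_{C_n}(x)\quad\text{whenever }\operatorname{dist}(z,C_n)>h.$$

PROOF. Deferred to the Appendix.

### 3.3 Discussion

SPLITTER deletes snippets and lowers the bandwidth as it proceeds, so a discarded block must remain independent in later rounds. To ensure this, replace $F(x)$ by its lower bound $k(0)w_x$ in Equation 3 and in Algorithm 1. Theorem 2 holds for this stricter certificate with the same proof. Exposures cannot grow when snippets are deleted or $h$ is lowered, so the certificate persists. The support-based pruning of [11, Theorem 3] therefore applies to the resulting blocks.

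## 4. OPTIMALITY OF THE CONDITION

We now show that the Epanechnikov exposure is the correct quantity to compare with $F(x)$. An arbitrarily small excess can destroy independence, however the exposure is distributed over distances.

**THEOREM 4.** *Consider the Epanechnikov profile. Let $\ell_0,\dots,\ell_m\in(1,\sqrt2]$ and $w_0,\dots,w_m>0$ satisfy*
$$\sum_{i=0}^m w_i(2-\ell_i^2)>w_0.$$
*Then there are a weighted planar set $S=C\cup\{z\}$ and a snippet $x\in C$ such that:*

*(1) $\|x-z\|=\ell_0$ and $F(x)=w_x=w_0$;*

*(2) for each $i\ge1$, weight $w_i$ is divided among finitely many points at distance $\ell_i$ from $z$, and these make up the rest of $C$;*

*(3) the paths from $x$ and from $z$ both end at $z$.*

PROOF. Deferred to the Appendix.

On this input, the displayed hypothesis says exactly that $E_C(z)>F(x)$. The construction gives $z$ a large weight, which Theorem 1 and Corollary 1 allow.

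**COROLLARY 2.** *Consider the Epanechnikov profile with $d\ge2$.*

*(1) For every $0<\mu<1$ and $1<\lambda<\sqrt{2-\mu}$, there are two $\lambda$-communities with snippets $x,x'$ that satisfy the density hypotheses of Corollary 1 but reach the same mode.*

*(2) A $\lambda$-community with positive integer weights summing to $n$ can always be processed alone if $\lambda\ge\sqrt{2-1/n}$. This can fail for every odd $n\ge3$ and every $1<\lambda<\sqrt{2-2/n}$.*

PROOF. Deferred to the Appendix.

Letting $\mu\to0$ shows that the constant $\sqrt2$ of [11] cannot be lowered without using information beyond the gap.

## 5. SEPARATION FOR GENERAL KERNELS

With unbounded support, the other blocks affect every step, so paths can no longer be computed exactly block by block. The blocks can still be separated. Define the *spread* of $S$ as $w(S)/\min_pw_p$. For unit weights it is the number of snippets.

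**THEOREM 5.** *Let $k$ be any profile, and let $S$ have spread at most $N$. Choose $a,b\ge0$ with $k(a)\le k(0)/N$ and $T(b)<k(0)/N$. Then every partition with gap at least $\sqrt{a+b}$ is separating, and each path stays at distance at least $\sqrt b$ from all other blocks. For the Gaussian profile, a gap of*
$$\sqrt{4\ln N+2\ln(4\ln N+4)}$$
*is sufficient in every dimension.*

PROOF. Let $x$ lie in the block $C$. Along its path,
$$F(y_t)\ge k(0)w_x\ge w(S)k(0)/N\ge w(C)k(a)+w(S\setminus C)T(b).$$
Suppose $y_t$ is at distance at least $\sqrt b$ from $S\setminus C$, as $y_0$ is. For $z\in S\setminus C$ and $p\in C$, we have $k(\|p-z\|^2-b)\le k(a)$. The right side of Lemma 1 is thus nonnegative, and $\|y_{t+1}-z\|^2\ge b$. This proves the distance bound by induction.

A common accumulation point $y$ of paths from different blocks would be at distance at least $\sqrt b$ from all of $S$. Then $F(y)\le w(S)k(b)<w(S)k(0)/N$, contradicting the display above.

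For the Gaussian, $T(b)=(1+b)e^{-b/2}$. Put $L=\ln N$, $a=2L$ and $b=2L+2\ln(4L+4)$. Then $1+b\le1+2\ln4+4L<4L+4$, so $T(b)<1/N$. ∎

**DEFINITION 5 (CRITICAL GAP AND EFFECTIVE RADIUS).** The critical gap $\Lambda(N)$ is the infimum of all $\lambda$ such that, for every $S\subset\mathbb R^d$ of spread at most $N$, every partition with gap exceeding $\lambda$ is separating. The effective radius $\rho(N)$ is the least $r\ge0$ with $k(r^2)\le k(0)/N$.

Call a profile *light-tailed* if $k>0$, $g$ is convex, and $u\,k(\theta u)/k(u)\to0$ as $u\to\infty$ for every $\theta>1$. Examples are the Gaussian profile and $\exp(-(1+u)^\beta)$ for $0<\beta\le1$.

**THEOREM 6.** *Let $d\ge2$, and let $k$ be truncated or light-tailed. As $N\to\infty$,*
$$\Lambda(N)=(\sqrt2+o(1))\,\rho(N).$$
*In particular, $\Lambda(N)=(2+o(1))\sqrt{\ln N}$ for the Gaussian profile.*

PROOF. Deferred to the Appendix.

## 6. RELATED WORK

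The closest result is that of Zhang et al. [11], from whom we take the problem and the idea of keeping a path away from each foreign snippet by induction. Their Lemma 1 bounds the relevant distance below by $\sqrt{\lambda^2-h^2}$ using only the location of the window. Related estimates for convex hulls of small subsets appear in the work of Attali, Lieutier and Salinas on convexity defects [1]. In contrast, our Lemma 1 also uses the weights and the density already attained. We are not aware of an earlier sharpening of the theorem in [11], or of a matching lower bound.

Mean shift originates with Fukunaga and Hostetler [7] and was developed by Cheng [4] and by Comaniciu and Meer [5]. The use of tangent lines to a convex profile, and the resulting Equation 2, are standard [5, 6]. Huang, Fu and Sidiropoulos [8] study finite termination for the Epanechnikov kernel. Yamasaki and Tanaka [10] prove convergence for a broad class of smooth kernels. These convergence theorems do not say which paths share a limit.

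Other guarantees for correct grouping rely on more structure. Huang et al. [8] treat non-overlapping spherical Gaussian mixtures. Azizyan et al. [2] bound the risk of mode clustering for Morse densities and separated Gaussian mixtures. Ramsauer et al. [9] obtain invariant balls around well-separated patterns for the closely related update rule of modern Hopfield networks. Theorems 1 and 5 assume neither a distribution nor a bound on the diameter of a community. Carreira-Perpiñán [3] surveys other ways of accelerating mean shift.

## 7. CONCLUSIONS

For truncated profiles, we replaced the gap $\sqrt2h$ by a gap $h$ and a comparison between exposure and density. For the Epanechnikov kernel in dimension at least two, this gives the optimal constant $\sqrt{2-\mu}$. The same inequality gives the asymptotically optimal gap for the Gaussian and other light-tailed profiles in those dimensions.

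Our optimality statements concern the worst case. A particular input may violate Equation 3 and still decompose. We have not measured the speedup on real trajectory data, and the second-order term of the Gaussian critical gap remains open.

## REFERENCES

[1] D. Attali, A. Lieutier, and D. Salinas. Vietoris–Rips complexes also provide topologically correct reconstructions of sampled shapes. *Computational Geometry*, 46(4), 2013.

[2] M. Azizyan, Y.-C. Chen, A. Singh, and L. Wasserman. Risk bounds for mode clustering. arXiv:1505.00482, 2015.

[3] M. Á. Carreira-Perpiñán. A review of mean-shift algorithms for clustering. arXiv:1503.00687, 2015.

[4] Y. Cheng. Mean shift, mode seeking, and clustering. *IEEE TPAMI*, 17(8):790–799, 1995.

[5] D. Comaniciu and P. Meer. Mean shift: A robust approach toward feature space analysis. *IEEE TPAMI*, 24(5):603–619, 2002.

[6] M. Fashing and C. Tomasi. Mean shift is a bound optimization. *IEEE TPAMI*, 27(3), 2005.

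[7] K. Fukunaga and L. D. Hostetler. The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. Information Theory*, 21:32–40, 1975.

[8] K. Huang, X. Fu, and N. D. Sidiropoulos. On convergence of Epanechnikov mean shift. In *AAAI*, 2018. arXiv:1711.07441.

[9] H. Ramsauer et al. Hopfield networks is all you need. arXiv:2008.02217, 2020.

[10] R. Yamasaki and T. Tanaka. Convergence analysis of mean shift. arXiv:2305.08463, 2023.

[11] C. Zhang, J. Han, L. Shou, J. Lu, and T. La Porta. Splitter: Mining fine-grained sequential patterns in semantic trajectories. *PVLDB*, 7(9):769–780, 2014.

## APPENDIX

**Proof of Theorem 2:** The output has gap exceeding $1$ and passes every exposure test, so it is certified. Let $\mathcal P$ be any certified partition. The initial components refine $\mathcal P$. Suppose a current block $C$ lies in $B\in\mathcal P$ and $z\notin B$. Then
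$$E_C(z)\le E_B(z)\le\min_BF\le\min_CF,$$
so the pair $(C,z)$ triggers no merge. Every merge therefore preserves refinement. The $\sqrt2$-communities are certified because their exposures vanish.

The initial blocks, densities and nonzero exposures can all be read from the listed pairs. For each block, store $\min_CF$. Store its nonzero exposures in a search tree keyed by snippet and in a heap keyed by value. Track block membership by union–find, and drop entries internal to a block when they reach the top of its heap.

Define the size of a block as its number of snippets plus the number of endpoints of listed pairs that it contains. To merge two blocks, add the entries of the smaller to those of the larger. This costs $O(\log n)$ per unit of the smaller size. Each unit is charged $O(\log n)$ times, since the size of its block at least doubles each time. After a merge, only the new block needs retesting. The total is $O((n+m)\log^2n)$. ∎

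**Proof of Theorem 3:** Define
$$f_h(x)=h^{-d}\!\int_D\Big(1-\frac{\|p-x\|^2}{h^2}\Big)_+dp,\qquad e_h(z)=h^{-d}\!\int_D\Big(2-\frac{\|p-z\|^2}{h^2}\Big)_+dp,$$
and let $\gamma=\int_{\mathbb R^{d-1}}(1-\|v\|^2)_+dv$. Since $\partial D$ is compact and $C^1$, the set $(D-\xi)/h$ approaches the tangent half-space at $\xi\in\partial D$ as $h\to0$. The convergence holds in measure on bounded sets, uniformly in $\xi$.

Apply this at a boundary point nearest to $x$ or $z$. Points farther than $\sqrt2h$ from $\partial D$ need no approximation. Integrating over slices parallel to the tangent plane gives, uniformly for $x\in D$ and $\operatorname{dist}(z,D)\ge h$,
$$f_h(x)\ge\gamma I-o(1),\qquad e_h(z)\le\gamma I'+o(1),$$
where
$$I=\int_0^1(1-s^2)^{\frac{d+1}2}ds>\int_0^1(1-s)^{\frac{d+1}2}ds=\frac2{d+3},$$
$$I'=\int_1^{\sqrt2}(2-s^2)^{\frac{d+1}2}ds\le\int_1^{\sqrt2}s(2-s^2)^{\frac{d+1}2}ds=\frac1{d+3}.$$
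Hence $2\sup e_h<\inf f_h$ over these ranges for all $h\le h_0(D)$.

Fix such an $h$. By uniform continuity, the strict inequality persists on the larger range $\operatorname{dist}(z,D)\ge h-\eta$ for some $\eta>0$. Almost surely, $C_n$ is eventually $\eta$-dense in $D$. This range then contains every $z$ with $\operatorname{dist}(z,C_n)>h$.

Divided by $nh^d$, the sums defining exposure and density have expectations at most $2\alpha e_h(z)$ and at least $\alpha f_h(x)$, respectively. They are uniformly Lipschitz and supported in a fixed compact set. The strong law, applied on finite nets, shows that they converge uniformly to their expectations almost surely. The theorem follows. ∎

**Proof of Theorem 4:** Put $z$ at the origin. For $1<\ell\le\sqrt2$ and $1\le s\le3/2$, let $P(\ell,s)$ be the two points at distance $\ell$ from $z$ and distance $1$ from $(s,0)$. They exist because $|s-\ell|<1<s+\ell$. They are mirror images in the horizontal axis, with abscissa $c=(s^2+\ell^2-1)/(2s)$. Direct calculation gives
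$$s-c=\frac{s^2+1-\ell^2}{2s}<1,\qquad c-\frac{\ell^2}2=\frac{(s-1)(s+1-\ell^2)}{2s}\ge0,\tag{4}$$
and, for $p\in P(\ell,s)$,
$$\|p-(r,0)\|^2-1=(r-s)\Big(r-\frac{\ell^2-1}s\Big).\tag{5}$$
Note that $s-c>0$ when $s>1$. By Equation 5, if $r>1$, then the window at $(r,0)$ contains the pair exactly when $r\le s$.

*Construction.* Let $E=\sum_iw_i(2-\ell_i^2)$ and $W=\sum_iw_i$. Choose $\varepsilon>0$ with $w_0+\varepsilon W/w_0<E$. Cut $w_1,\dots,w_m$ into pieces $\omega_0,\dots,\omega_{K-1}\in(0,\varepsilon]$, and let $\ell'_t$ be the distance prescribed for piece $t$.

Place $x=(\ell_0,0)$ with weight $w_0$, and put $r_0=\ell_0$. While $r_t>1$ and $t<K$, divide $\omega_t$ equally between the points of $P(\ell'_t,r_t)$. Let $c_t$ be their abscissa, and let $y_{t+1}=(r_{t+1},0)$ be the weighted mean of everything placed so far.

Let $A_t$ consist of $x$ and the first $t$ pairs, and put $M_t=w(A_t)$ and $y_0=x$. Then
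$$r_t-r_{t+1}=\omega_t(r_t-c_t)/M_{t+1}>0.$$
All the $r_t$ are positive, since all abscissas are.

*The means come within distance $1$ of $z$.* Define $Q_t=\sum_{p\in A_t}w_p(1-\|p-y_t\|^2)$, so that $Q_0=w_0$. As $y_t$ is the mean of $A_t$,
$$Q_t=\sum_{p\in A_t}w_p(2-\|p\|^2)+M_t(r_t^2-1).\tag{6}$$
Pair $t$ is at distance exactly $1$ from $y_t$, and $y_{t+1}$ is the mean of $A_{t+1}$. Therefore
$$Q_{t+1}-Q_t=M_{t+1}(r_t-r_{t+1})^2=\frac{\omega_t^2(r_t-c_t)^2}{M_{t+1}}.\tag{7}$$
This is at most $\varepsilon\omega_t/w_0$, so $Q_t<E$ throughout. If all $K$ pieces are used, Equation 6 gives $r_K<1$. In every case, the construction stops at some $t^*\le K$ with $0<r_{t^*}\le1$.

Divide each unused piece $\omega_t$ between the points of $P(\ell'_t,1)$, adding the weights of coincident points. This completes $C$.

*The means form the actual path.* For $t<t^*$ we have $1<r_t\le\ell_0$. The window at $y_t$ contains $x$ and excludes $z$. By Equation 5, the pairs it contains are exactly those numbered $0,\dots,t$. Hence $y_t^+=y_{t+1}$. Equation 5 also shows that every pair is at distance at least $1$ from $x$, so $F(x)=w_0$.

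The window at $y_{t^*}$ contains $z$. Choose $w_z$ so large that the next center has norm less than $\min_i\ell_i-1$. Its window contains only $z$, so the path ends at $z$. The window at $z$ also contains only $z$. ∎

The capture does not depend on boundary ties. Only finitely many windows occur, so a slightly larger bandwidth removes the ties and leaves their contents unchanged.

**Proof of Corollary 2:** Use the preceding construction with all distances equal to a number $\ell$ slightly larger than $\lambda$. By Equation 4, each $p\in C$, with abscissa $c$, satisfies
$$\|p-x\|^2=2\ell^2-2\ell c\le\ell^2(2-\ell).$$
Since $\lambda>1$, this is below $\lambda^2$ when $\ell$ is close enough to $\lambda$. Thus $C$ and $\{z\}$ are exactly the $\lambda$-communities.

For (1), take $w_0=\mu$, $w_1=1-\mu$ and $\ell^2<2-\mu$. Theorem 4 applies. We have $F(x)=\mu w(C)$, and $x'=z$ satisfies $F(z)=w_z$.

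For (2), if $\lambda^2\ge2-1/n$, then $E_C(z)\le1\le F(x)$ for all $x\in C$ and $z\in S\setminus C$. Theorem 1 gives the first assertion. For the second, take $\ell^2<2-2/n$, $w_0=1$, and $(n-1)/2$ pieces of weight $2$. Then $E>2$ and $M_t=2t+1$. Small pieces were needed only to ensure $Q_t<E$, which we now check directly.

Equations 4 and 6 give $Q_t=2r_tM_t(r_t-c_t)$. By Equation 7,
$$0\le Q_{t+1}-Q_t=\frac{Q_t^2}{r_t^2M_t^2M_{t+1}},\qquad\text{so}\qquad\frac1{Q_t}-\frac1{Q_{t+1}}\le\frac1{(2t+1)(2t+3)}.$$
The partial sums of the last expression are below $1/2$. As $Q_0=1$, we obtain $Q_t<2<E$. ∎

**Proof of Theorem 6:** All examples lie in a plane, and $z$ is the origin.

*Case 1: Truncated profiles.* Here $\rho(N)\to1$, and Theorem 1 gives $\Lambda(N)\le\sqrt2$. Fix $1<\ell<\sqrt2$. Place $x=(\ell,0)$ with weight $1$, and put $r_0=\ell$. We build a path $y_t=(r_t,0)$ as long as $g(r_t^2)=0$, which implies $r_t\ge1$.

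By Equation 4, every pair $P(\ell,s)$ has $s-c\ge(2-\ell^2)/3$. Choose $s$ slightly above $r_t$, and below all earlier $r_j$, so that $c<r_t-(2-\ell^2)/4$. By Equation 5, this pair is at distance less than $1$ from $y_t$ and more than $1$ from every earlier center. Give its two points a sufficiently large common weight. The earlier steps are unchanged, and
$$0<r_{t+1}<r_t-(2-\ell^2)/4.$$
After finitely many steps we reach $g(r_t^2)>0$. A sufficiently heavy $z$ then captures the path, as in Theorem 4. This input has finite spread, and $z$ is at distance $\ell$ from all other snippets. Hence $\Lambda(N)\ge\ell$ for all large $N$, and $\Lambda(N)\to\sqrt2$.

*Case 2: Light-tailed profiles.* Here $\rho=\rho(N)\to\infty$ and $k(\rho^2)=k(0)/N$. Fix $\theta>1$. For large $u$, Equation 1 gives
$$g(\theta u)\le\frac{k(\sqrt\theta\,u)}{(\theta-\sqrt\theta)u},\qquad g(u)\ge\frac{k(u)-k(2u)}u\ge\frac{k(u)}{2u}.$$
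With the light-tail condition, these imply that as $u\to\infty$,
$$\frac{T(\theta u)}{k(u)}\to0,\qquad\frac{g(\theta u)}{g(u)}\to0,\qquad\frac{g(u)}{k(\theta u)}\to\infty.\tag{8}$$
By the first limit, Theorem 5 applies for large $N$ with $a=\rho^2$ and $b=\theta\rho^2$. Since $\theta>1$ is arbitrary, $\limsup\Lambda/\rho\le\sqrt2$.

For the lower bound, we build a corridor that narrows towards $z$. Fix an integer $J\ge45$, and put
$$\delta=\frac1{2J},\qquad\kappa=9\delta\le\frac1{10},\qquad q^2=\frac{\rho^2}{1+4\kappa},\qquad w=\frac{N-2}{4J+5}.$$
Coordinates below are in units of $q$, and we write $\phi(D)=g(q^2D)$. Let $c_j=1+j\delta$ for $0\le j\le J$. The input consists of:

- the snippet $z$, of weight $w$;
- the wall points $(\pm c_j,\pm\sqrt{1+2\kappa c_j})$, with all four sign choices, each of weight $w$;
- the light points $(\pm3/2,0)$, each of weight $1$.

For large $N$ the spread is $N$. Every other snippet is more than $\sqrt2$ units from $z$. The third limit in Equation 8 gives
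$$w\,\phi(1+3\kappa)\to\infty.\tag{9}$$
By symmetry, the shift sends $(r,0)$ to some $(\psi(r),0)$. Pair each snippet $p$ of abscissa $c_p>0$ with its reflection in the vertical axis. With $D_p=\|p-(r,0)\|^2$, and $G$ evaluated at $(r,0)$,
$$\psi(r)=\frac1G\sum_{c_p>0}w_pc_p\big[\phi(D_p)-\phi(D_p+4rc_p)\big].\tag{10}$$
Thus $\psi(0)=0$, and $\psi(r)\ge0$ for $r\ge0$. In the following estimates $J$ is fixed, $N\to\infty$, and the bounds are uniform in $r$.

First let $1+3\delta\le r\le3/2$. Some $c_j$ lies in $[r-3\delta,r-2\delta]$. The wall points with this abscissa have squared distance at most
$$D^*=9\delta^2+1+2\kappa(r-2\delta)=1+2\kappa r-3\kappa\delta\in[1,1+3\kappa]$$
from $(r,0)$. Hence $G\ge w\phi(D^*)$. A wall point with abscissa above $r-\delta$ has squared distance at least $D^*+\kappa\delta\ge(1+\kappa\delta/2)D^*$. By the second limit in Equation 8, such points contribute an $o(1)$ share of $G$. By Equation 9, so do the light points. All remaining abscissas are at most $r-\delta$, so $\psi(r)\le r-\delta/2$ for large $N$.

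Now let $0\le r\le1+3\delta$. Then $r^2\le1+\kappa$, so the snippet $z$ alone gives $G\ge w\phi(1+\kappa)$. In Equation 10, wall points have $D_p\ge1+2\kappa$, and the light point has $D_p\ge(1/2-3\delta)^2>\kappa/2$. Convexity of $\phi$ gives
$$\phi(D_p)-\phi(D_p+4rc_p)\le\frac{4rc_p}{\kappa/2}\,\phi(D_p-\kappa/2).$$
By Equations 8 and 9,
$$\psi(r)\le O(r)\cdot\frac{w\phi(1+3\kappa/2)+g(0)}{w\phi(1+\kappa)}=o(1)\,r.$$
So $\psi(r)\le r/2$ on this interval for large $N$.

The path from $(3/2,0)$ therefore converges to $z$, while the path from $z$ is constant. Consequently $\Lambda(N)\ge\sqrt2\,q=\sqrt2\,\rho/\sqrt{1+4\kappa}$ for all large $N$. Letting $J\to\infty$ completes the proof. ∎
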